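# The cost of comparing quantiles in history-based transaction policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buyer who inspects a seller's record may want to know whether the complaints came from cheap sales or from expensive ones. We study such questions in the policy language of Bauer, Goré and Tiu, which combines past-time temporal logic with quantifiers over the current session, a counting quantifier, and arbitrary computable functions and relations. Each session records one sale, and a *quantile policy* bounds order statistics of the negatively rated sales by order statistics of the positively rated ones. We show that the optimal formula size for a policy with $c\ge4$ non-redundant comparisons is $\Theta(\log\log c)$, however long the history is. Here an atomic formula counts as one symbol, and the lower bound holds for every choice of interpreted functions and relations. Thus a single formula can compare two medians, but no formula expresses stochastic dominance, although one quantifier over previously seen values would suffice for it. We also show that comparing totals of unbounded amounts needs size linear in the length of the history.

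## 1 Introduction

The number of complaints against an online seller says little until one knows which sales they concern. A seller may collect praise on trinkets and then cheat on expensive goods. The wish to relate feedback to monetary value is one of the motivations for the policy language of Bauer, Goré and Tiu [1]. Their language has a counting quantifier for statistical patterns and admits any computable function or relation. Nevertheless, model checking is decidable, because its first-order quantifiers range only over the events of the current session. They also study more liberal *extended guards*, for which they report no practical need.

Here we ask how far the statistical power of this language reaches. A standard way to say that complaints concern the cheaper sales is to compare quantiles. One may compare the median amounts of the negatively and positively rated sales, or all their percentiles, or all their quantiles at once. The last requirement is first-order stochastic dominance.

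Two features of the language determine the answer.

*Binding costs time.* To bind the amount of an old sale, a formula must move back to that sale. It can then no longer inspect the later sales, so it cannot simply choose a threshold from the history and count the sales above it.

*Counts carry information.* A count can be stored, passed to a subformula at an earlier session, and decoded by a computable function. This partly makes up for the lost sessions.

Our results, all for histories with one sale per session, are as follows. Formula size counts each atom as one symbol.

- A policy with $c\ge 4$ non-redundant quantile comparisons needs size greater than $\frac12\log\log c-4$. The bound is unconditional and allows arbitrary interpreted symbols.
- Size $O(\log\log c)$ is enough, using suitable computable symbols. The main step is a formula of constant size which finds the sale of any given rank.
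- Hence a quantile policy is expressible exactly when its number of non-redundant comparisons is bounded. Stochastic dominance is not expressible, and its optimal size on histories of length at most $n$ is $\Theta(\log\log n)$. Adding one extended guard makes it expressible.
- The upper bound does not extend from quantiles to sums. Comparing two totals of unbounded amounts needs $n-1$ nested quantifiers on histories of length $n$.

Section 2 recalls the language. Section 3 defines quantile policies and states their classification. Sections 4 and 5 present the lower and upper bounds, and Section 6 treats totals. Section 7 discusses earlier work, including the sources of our techniques. The longer proofs are in the Appendix.

## 2 Histories and formulae: definitions and notation

We write $[m]$ for $\{1,\dots,m\}$. Intervals consist of integers, and logarithms are to base 2.

A *history* is a non-empty finite list of sessions, each consisting of a single event $sale(v,s)$. Here $v\in\mathbb N$ is the *amount*, and the sale is *negative* if $s=0$ and *positive* if $s=1$. Such histories are trace-like in the sense of [1].

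Our formulae are those of $PTLTL^{FO}$ with the counting quantifier [1, Sections 2 and 5]:
$$
\varphi::= sale(t,t')\mid R(\vec t\,)\mid\neg\varphi\mid\varphi\wedge\varphi\mid \mathbf X^{-1}\varphi\mid\varphi\,\mathbf S\,\varphi\mid\forall(v,s):sale.\,\varphi\mid \mathbf Nx:\varphi.\,\varphi .
$$
Variables range over the integers. Terms are built from total computable functions, and $R$ is any computable relation. At position $i$ of a history:

- $sale(t,t')$ holds if it denotes the event at $i$, while the truth of $R(\vec t\,)$ does not depend on $i$;
- $\mathbf X^{-1}\varphi$ holds if $i>1$ and $\varphi$ holds at $i-1$;
- $\varphi\,\mathbf S\,\psi$ holds if $\psi$ holds at some $j\le i$ and $\varphi$ holds throughout $(j,i]$;
- $\forall(v,s):sale.\,\varphi$ holds if $\varphi$ holds at $i$ with $(v,s)$ bound to the parameters of the event at $i$;
- $\mathbf Nx:\psi.\,\varphi$ holds if $\varphi$ holds at $i$ with $x$ bound to the number of positions $j\le i$ that satisfy $\psi$.

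The *scope* of either quantifier is the displayed $\varphi$. We use the usual derived connectives, regard $\top$ as an atom, and put $\mathbf F^{-1}\varphi=\top\,\mathbf S\,\varphi$. A history satisfies a closed formula if the formula holds at its last position.

**Definition 1.** The *size* $|\varphi|$ is the number of nodes in the syntax tree of $\varphi$, an atom being one node. The *depth* of $\varphi$ is the greatest number of quantifiers in whose scope a single subformula lies.

Size thus measures logical structure and charges nothing for computation inside atoms. A lower bound on size is also a lower bound on written length.

We identify the sale at position $j$ with the triple $\sigma=(j,v,s)$ and put $\mathrm{pos}(\sigma)=j$. The abbreviation
$$
@\sigma.\,\theta\quad=\quad\mathbf Nj:\top.\ \forall(v,s):sale.\ \theta
$$
binds $\sigma$ to the current sale.

## 3 Some quantile policies

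A history has *type* $(p,q)$ if it contains $p$ negative and $q$ positive sales. Let $x_1\ge\dots\ge x_p$ and $y_1\ge\dots\ge y_q$ be their respective amounts.

**Definition 2.** A *quantile policy* is a computable function $C$ that assigns to each type a set $C(p,q)\subseteq[p]\times[q]$. A history of type $(p,q)$ *obeys* $C$ if $x_a\le y_b$ for all $(a,b)\in C(p,q)$. A formula *agrees* with $C$ on a history if the history satisfies the formula exactly when it obeys $C$.

The comparison $(a,b)$ implies $(a',b')$ whenever $a'\ge a$ and $b'\le b$. We delete every pair implied in this way by another. The remaining pairs $(a_1,b_1),\dots,(a_c,b_c)$ can be listed so that
$$a_1<\dots<a_c\qquad\text{and}\qquad b_1<\dots<b_c .$$
We denote their number by $c(p,q)$, and put $c(n)=\max\{c(p,q):p+q\le n\}$. In the following examples, $C(p,q)$ is empty if $p=0$ or $q=0$.

**Medians and percentiles.** The single pair $(\lceil p/2\rceil,\lceil q/2\rceil)$ says that the median negative sale is worth no more than the median positive sale. The pairs $(\lceil ip/k\rceil,\lceil iq/k\rceil)$ for $i\in[k]$ compare all $k$-quantiles, and give $c(n)\le k$.

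**Stochastic dominance.** This policy requires that, for every threshold $z$, the fraction of negative sales worth at least $z$ is at most the corresponding fraction of positive sales. It is given by the pairs $(a,\lceil aq/p\rceil)$ for $a\in[p]$, and has $c(n)=\lfloor n/2\rfloor$. With one extended guard from [1, Section 7], which lets $z$ range over the amounts of all past negative sales, it can be written as
$$
\begin{array}{l}
\mathbf Np:(@(j,v,s).\,s=0).\ \mathbf Nq:(@(j,v,s).\,s=1).\ \forall z:\mathbf F^{-1}sale(z,0).\\
\quad\mathbf Na:(@(j,v,s).\,s=0\wedge v\ge z).\ \mathbf Nb:(@(j,v,s).\,s=1\wedge v\ge z).\ \ aq\le bp .
\end{array}
$$

From now on, formulae have no extended guards. Our main result classifies all quantile policies.

**Theorem 3.** *Let $C$ be a quantile policy. The least size of a formula that agrees with $C$ on all histories of length at most $n$ is*
$$\Theta\big(\log\log(c(n)+4)\big),$$
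*with absolute implied constants. Some formula agrees with $C$ on all histories if and only if $c(n)$ is bounded.*

Both assertions follow at once from Theorems 4 and 5 below. In particular, no use of counting or of interpreted symbols can remove the extended guard from the dominance policy.

## 4 A lower bound for quantile policies

**Theorem 4.** *Let $C$ be a quantile policy and let $c=c(p,q)\ge4$. Suppose that a formula $\varphi$ of depth $d$ agrees with $C$ on all histories of type $(p,q)$ whose amounts are less than $c$. Then*
$$\log c<176\cdot4^d+8\cdot2^d\log|\varphi| .$$
*In particular, $|\varphi|>\frac12\log\log c-4$. If $|\varphi|\le2^{\sqrt{\log c}}$, then also $d>\frac12\log\log c-5$. All this remains true if the interpreted symbols are not computable.*

The proof encodes a tree in which every inner node points to one of its children and every leaf carries a bit. The most recent sales encode the pointer at the root. Earlier and longer blocks of sales encode the deeper levels, and the oldest block encodes the bits. The history obeys $C$ exactly when the pointers lead to the bit 1.

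We then turn a formula into a communication protocol with one player for each quantifier depth. A player sees a prefix of the history and reports what the subformulae of that depth need to know about it. Deeper subformulae have more instances and need longer reports, but they are given shorter prefixes. Squaring the block length at each step keeps every report too short to reveal the answer.

The history may be enormously longer than $c$, so that a single count could hold all the leaf bits. The players therefore never transmit a count over the oldest block. This is why the bound depends on $c$ alone.

## 5 Matching the bound with the counting quantifier

**Theorem 5.** *For every quantile policy $C$ and every $c\ge4$, there is a formula of size $O(\log\log c)$ that agrees with $C$ on all histories whose type satisfies $c(p,q)\le c$. The implied constant is absolute.*

We present the formulae as programs. A *walk* is a finite list of instructions of three kinds. Each instruction is translated as follows, where $\rho$ translates the rest of the list and the empty list is translated as $\top$.

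| Instruction | Effect | Formula |
|---|---|---|
| move | go to the current or an earlier position and bind its sale | $\mathbf F^{-1}@\sigma.\,\rho$ |
| count $\psi$ | bind the number of positions so far that satisfy $\psi$ | $\mathbf Nx:\psi.\,\rho$ |
| test $\theta$ | continue only if $\theta$ holds | $\theta\wedge\rho$ |

All bound variables are fresh and remain available to later instructions. A run of the walk is *successful* if it passes all tests. The translation holds exactly when there is a successful run.

Order the sales by $\prec$ as follows: first the negative ones by decreasing amount, then the positive ones by increasing amount, with ties broken by position. The *rank* of a sale in a set is its place in this order, counted from 1. We also apply $\prec$ and ranks to the positions of sales.

**Lemma 6.** *There is a fixed finite set of walks, with parameters $n$ and $r$, which behave as follows when started at position $n$ with $1\le r\le n$. At least one of them has a successful run, and every successful run ends by moving to the sale of rank $r$ in $[1,n]$.*

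The obvious attempt is to move to a sale and test its rank, but this misses the later sales. Instead, we go to the last sale whose rank on arrival leaves open whether it lies above or below the target. If this sale is $w$ sessions old, then the target is within $w$ ranks of it. The $w$ sessions that we pass leave room for guessing a small number. The binary digits of one further count describe how ranks changed in the distant past. Together, these locate the target before we have passed it.

For Theorem 5, the walk crosses $O(\log\log c)$ blocks of rapidly growing length. It uses each block to guess which sales to bind in the next. The last of these blocks is long enough for guessing a violated comparison, and Lemma 6 handles the remaining history.

## 6 Totals

The policy "the negative sales are worth no more in total than the positive sales" is much more expensive. On histories of length $n$ it can be written in size $O(n)$, by binding every amount. An adaptation of the argument of Chandra, Furst and Lipton [5] shows that this is optimal up to a constant factor.

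**Proposition 7.** *A formula that expresses this policy on all histories of length $n\ge2$, with unbounded amounts, has depth at least $n-1$.*

*Proof.* Suppose that the depth is at most $n-2$. Consider the histories with one negative sale of amount $v_0$, followed by positive sales of amounts $\vec v=(v_1,\dots,v_{n-1})$. Counts lie in $[0,n]$, and an atom sees only the bound amounts and the current event. The truth of the formula is therefore determined by a fixed finite list of conditions on $(v_0,\vec v)$, each of which ignores some coordinate.

Colour $\vec v\in\mathbb N^{n-1}$ by the truth values of these conditions at $(\sum\vec v,\vec v)$. By Gallai's theorem [8], every finite colouring of $\mathbb N^{n-1}$ has a monochromatic set $\{\vec v,\vec v+\delta\vec e_1,\dots,\vec v+\delta\vec e_{n-1}\}$, where $\delta\ge1$ and the $\vec e_i$ are the unit vectors.

The point $(\sum\vec v+\delta,\vec v)$ differs from $(\sum\vec v,\vec v)$ only in coordinate 0. It differs from $(\sum\vec v+\delta,\vec v+\delta\vec e_i)$ only in coordinate $i$. Every condition therefore takes at this point the value recorded by the common colour. So the formula treats $(\sum\vec v+\delta,\vec v)$ and $(\sum\vec v,\vec v)$ alike, although only the second obeys the policy. ∎

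## 7 Conclusions and related work

We have determined, up to a constant factor, the cost of every quantile policy in the language of [1]. The constants in our constructions are large, and the constructions use purpose-built computable relations. We do not know whether medians can be compared using linear arithmetic alone.

Counting in reputation policies goes back to Krukow, Nielsen and Sassone [9]. Later work on related languages studies the memory needed for monitoring [3, 7], or adds aggregation operators as primitives [2]. We know of no earlier classification of quantile policies, nor of a tight size bound for this language with arbitrary interpreted symbols.

The closest lower bounds come from the study of transformers. Yang, Cadilhac and Chiang [12] prove a strict depth hierarchy for past-time logic with counting over finite alphabets. Their logic compares counts linearly and cannot bind a count or a data value for use at another position. Chen, Peng and Wu [6] prove lower bounds for decoder-only transformers on a function composition task. The idea of cutting a one-directional computation into blocks that grow rapidly towards the past appears there. Their model limits the information received by a block in proportion to its length. In our setting, a subformula with $d$ free variables can have $n^d$ instances at one position, so we need a different simulation.

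Our communication bound, Lemma 8, adapts the direct product argument of Viola and Wigderson [11] for tree pointer jumping. We prove it in full because both the degrees and the message lengths must grow from level to level. Tree pointer jumping has been reduced to median finding in data streams [4], and keeping a window of candidate ranks is familiar from streaming selection [10]. In the present language, by contrast, the median has constant cost, and the difficulty comes from the number of quantiles.

## A Detailed proofs

### A.1 Pointer jumping

Consider a tree with levels $0,\dots,L$, in which each node of level $l-1$ has $A_l$ children. Level $l$ has $N_l=A_1\cdots A_l$ nodes, numbered from left to right starting at 1. An input consists of a labelling $\lambda:[N_L]\to\{0,1\}$ and maps $f_1,\dots,f_L$, where $f_l$ sends each node of level $l-1$ to one of its children. Put $Z_L=\lambda$ and $Z_{l-1}=Z_l\circ f_l$. Thus $Z_0$ is the label of the leaf reached from the root.

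In a *protocol*, players $1,\dots,L$ speak once each, in this order. Player $l$ sees $\lambda,f_{l+1},\dots,f_L$ and the earlier messages, and announces $D_l$ bits. A referee sees all messages and $f_1,\dots,f_L$, but does not see $\lambda$.

**Lemma 8.** *If $D_l+1\le2^{-3\cdot2^L}N_l$ for all $l\in[L]$, then the referee cannot output $Z_0$ on all inputs.*

*Proof.* Suppose that it can. An *$l$-protocol* has only the players $l+1,\dots,L$, with the same views and message lengths as above. Its referee sees their messages and $f_{l+1},\dots,f_L$. It *succeeds* if the referee outputs the whole vector $Z_l$. Inputs are uniformly random. Public randomness is allowed, and can be removed by averaging.

Put $\delta_l=16\cdot2^{-6\cdot2^{L-l}}$, so that $\delta_l=4\sqrt{\delta_{l-1}}$ and $\delta_L=1/4$. We show by induction that some $l$-protocol succeeds with probability at least $2^{-\delta_lN_l}$. For $l=0$ this follows from our assumption. For $l=L$ it is absurd, since a referee who sees nothing guesses $\lambda$ with probability $2^{-N_L}$.

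For the induction step, take a deterministic $(l-1)$-protocol with the stated success probability. Put $\gamma=\sqrt{\delta_{l-1}}$. Then $1/\gamma$ is an integer and $2^{-3\cdot2^L}\le\gamma\le1/16$, so $D_l+1\le\gamma N_l$. All messages depend only on $X=(\lambda,f_{l+1},\dots,f_L)$.

Choose $R=2A_l/\gamma$ independent uniform copies $g_1,\dots,g_R$ of $f_l$. By Jensen's inequality, the protocol succeeds on all the inputs $(X,g_i)$ with probability at least
$$2^{-\gamma^2N_{l-1}R}=2^{-2\gamma N_l}.$$

The image of one $g_i$ avoids a fixed set $U\subseteq[N_l]$ with probability at most $\exp(-|U|/A_l)$. If $|U|>\gamma N_l$, then all the images avoid $U$ with probability at most $\exp(-2N_l)$. By a union bound over $U$, they miss more than $\gamma N_l$ nodes with probability at most $2^{-N_l}$. Hence, with probability at least
$$2^{-2\gamma N_l}-2^{-N_l}\ge2^{-2\gamma N_l-1},$$
all $R$ executions succeed and at most $\gamma N_l$ nodes are missed.

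The $l$-protocol publicly chooses the $g_i$ and a uniform guess for the message of player $l$. The other players act as before, using this guess, and act arbitrarily if it is an impossible message. For each $i$, the new referee runs the old one with $f_l=g_i$, and takes entry $u$ of the result as the value of $Z_l(g_i(u))$. It resolves conflicts arbitrarily and guesses the missed entries at random. The success probability is at least
$$2^{-2\gamma N_l-1}\cdot2^{-D_l}\cdot2^{-\gamma N_l}\ge2^{-4\gamma N_l}=2^{-\delta_lN_l}.\qquad∎$$

### A.2 Proof of Theorem 4

Replace each atom $sale(t,t')$ by $\forall(v,s):sale.\,(v,s)=(t,t')$, with fresh variables. Now all atoms are interpreted, the size is at most $m=2|\varphi|$, and the depth is at most $d+1$. Put
$$L=d+2,\qquad Q=2^{\lceil\log m\rceil+5\cdot2^L},\qquad N_l=Q^{2^l}\ \ (l\in[L]),\qquad N=N_L .$$
We assume that $c\ge(N+1)(L+1)$ and derive a contradiction to Lemma 8 for the tree with these level sizes.

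**Encoding an input.** Say that a sale has *grade* $g\in[N+1]$ if its amount is $N+1-g$. All these amounts are less than $c$. For a leaf $z\in[N]$, let $u_l(z)$ be its ancestor at level $l$, and put
$$\alpha_z=a_{z(L+1)},\qquad\beta_z=b_{z(L+1)} .$$
Let $\pi_l(z)$ be 0 if $u_l(z)$ is in the image of $f_l$, and 1 otherwise.

The block $B_l$ consists of $N_l$ positive sales. Its $u$-th sale has grade $uN/N_l+1$ if $u$ is in the image of $f_l$, and grade $(u-1)N/N_l+1$ otherwise. Exactly $u_l(z)-1+\pi_l(z)$ of its sales have grade at most $z$.

The block $B_\infty$ depends only on $\lambda$. It has $p$ negative sales and $q-\sum_lN_l$ positive sales, listed in some fixed way. For each $z\in[N]$, exactly $\alpha_z$ of its negative sales and exactly
$$G(z)=\beta_z-1+\lambda(z)-\sum_{l=1}^L\big(u_l(z)-1\big)$$
of its positive sales have grade at most $z$. Such a block exists. Indeed, the $\alpha_z$ increase and are at most $p$, while
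$$G(1)\ge0,\qquad G(z+1)-G(z)\ge(L+1)-1-L=0,$$
$$G(N)\le\beta_N+L-\sum_lN_l\le q-\sum_lN_l .$$

The history $h=B_\infty B_L\cdots B_1$ has type $(p,q)$. It violates the comparison $(a_i,b_i)$ exactly when, for some $z\in[N]$, at least $a_i$ negative sales and fewer than $b_i$ positive sales have grade at most $z$. The first condition means that $i\le z(L+1)$. The number of positive sales in question is
$$\beta_z-1+\lambda(z)+\sum_l\pi_l(z).$$
So some comparison is violated exactly when $\lambda(z)+\sum_l\pi_l(z)=0$ for some $z$. All the $\pi_l(z)$ vanish precisely for the leaf reached from the root. Therefore $h$ obeys $C$ if and only if $Z_0=1$.

**Contexts.** For $l\in[L]$, split $h$ into the prefix $H_l=B_\infty B_L\cdots B_{l+1}$ and the tail $T_l=B_l\cdots B_1$. Player $l$ knows $H_l$, the referee knows $T_L$, and $|T_l|\le2N_l$.

The *level* of a subformula occurrence is one more than the number of quantifiers in whose scope it lies. Levels belong to $[L]$. An occurrence of level $l$ lies in the scope of one quantified formula of each level $i<l$. A *context* for it is a list of $l-1$ entries, one for each of these quantifiers. The permitted entries, and the assignment that they denote, are defined from the outside in.

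- For a quantifier $\forall(v,s):sale$ of level $i$, the entry is an event that occurs in $T_i$ for some input. It assigns its parameters to $(v,s)$.
- For a quantifier $\mathbf Nx:\psi$ of level $i$, the entry is a number $e\in[0,|T_i|]$. It assigns to $x$ the sum of $e$ and the number of positions of $H_i$ that satisfy $\psi$ under the first $i-1$ entries.

In the second case, $\psi$ itself has level $i$, and the first $i-1$ entries form a context for it. The set of contexts does not depend on the input. Each session of a tail has two possible events, so there are at most $4N_i$ choices for entry $i$ in either case.

**The players.** For every occurrence $\theta$ of level $l$ and every context for it, player $l$ announces:

1. the truth value of $\theta$ at the last position of $H_l$;
2. the number of positions of $H_l$ outside $B_\infty$ that satisfy $\theta$.

Player $l$ can compute the assignment denoted by a context, one entry after another. For a counting entry of level $i<l$, it counts over $B_\infty$ itself, and reads the count over the rest of $H_i$ from item 2 of player $i$'s message. It can then compute its own message, because truth at a position depends only on the assignment and the history up to that position.

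**The referee.** We claim that the referee can evaluate every occurrence $\theta$ of level $l$, under every context $\kappa$, at every position $j$ of $T_l$. We use structural induction on $\theta$.

- An atom has the same value at all positions, and item 1 gives this value.
- Boolean connectives are immediate.
- The formulae $\mathbf X^{-1}\psi$ and $\psi\,\mathbf S\,\chi$ are evaluated from left to right along $T_l$, using $\psi\,\mathbf S\,\chi\equiv\chi\vee(\psi\wedge\mathbf X^{-1}(\psi\,\mathbf S\,\chi))$. Item 1 supplies the values just before $T_l$.
- For $\forall(v,s):sale.\,\chi$, extend $\kappa$ by the event at $j$. The induction hypothesis applies because $\chi$ has level $l+1$ and $j$ lies in $T_{l+1}$.
- For $\mathbf Nx:\psi.\,\chi$, compute the number $e$ of positions of $T_l$ up to $j$ that satisfy $\psi$ under $\kappa$. Extending $\kappa$ by $e$ gives $x$ its correct value. Now evaluate $\chi$ as in the previous case.

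In particular, the referee evaluates the whole formula at the end of $T_1$, and so learns $Z_0$.

**Message lengths.** The two items take at most $\log N+3$ bits per occurrence and context. Since $\prod_{1\le i<l}N_i=N_l/Q^2$, we have
$$
D_l+1\le m\,4^{L-1}(2^L\log Q+4)\frac{N_l}{Q^2}\le\frac{m\,8^L}{Q}\,N_l\le2^{-3\cdot2^L}N_l .
$$
This contradicts Lemma 8.

Hence $c<(N+1)(L+1)\le N^2$, and so
$$
\log c<2^{d+3}\big(\log|\varphi|+2+20\cdot2^d\big)\le176\cdot4^d+8\cdot2^d\log|\varphi| .
$$
As $d\le|\varphi|$, the right side is less than $4^{|\varphi|+4}$, which gives the bound on size. If $\log|\varphi|\le\sqrt{\log c}$ and $2^d\le\sqrt{\log c}/32$, then the right side is less than $\log c$. This is impossible, which gives the bound on depth. Computability of the interpreted symbols was never used. ∎

### A.3 Tools for constructing walks

Any computable function of the bound variables may be used as a term at no cost in size. We give such functions arbitrary values outside their intended domains. "Move to $k$" means a move followed by a test that its position is $k$.

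**Guessing.** Suppose that a walk makes $K=2^k$ moves, tested to lie in a known interval of $\mu\ge1$ positions which ends at or before the current position. The number of possible sequences of positions is
$$
\binom{\mu-1+K}{K}=\prod_{i=1}^{\mu-1}\Big(1+\frac Ki\Big)\ge\prod_{i=1}^{\mu-1}\Big(1+\frac1i\Big)^k=\mu^k .
$$
By decoding this sequence, the walk can *guess* any member of a computable list of at most $\mu^k$ items. For fixed $k$, this has constant size.

**Testing ranks.** Let $E$ be a computable condition on sales, possibly with parameters. We identify it with the set of positions that satisfy it. Define $\mathrm{Rank}(E,i,r)$ as
$$
\begin{array}{l}
\mathbf Nk_1:\big(@\sigma.\ E(\sigma)\wedge\mathrm{pos}(\sigma)>i\wedge\mathbf F^{-1}@\tau.\,(\mathrm{pos}(\tau)=i\wedge\sigma\prec\tau)\big).\\
\quad\mathbf F^{-1}@\tau.\,\Big(\mathrm{pos}(\tau)=i\wedge E(\tau)\wedge\mathbf Nk_2:\big(@\sigma.\,E(\sigma)\wedge\sigma\preceq\tau\big).\ k_1+k_2=r\Big).
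\end{array}
$$
The first count covers the positions after $i$, and the second covers those up to $i$. At position $j$, this formula therefore says that $i$ belongs to $E\cap[1,j]$ and has rank $r$ there. The same construction works for the reverse order, and the choice of order may depend on parameters.

**Blocks.** Given a position $t$, put $t_{-1}=t$ and $t_l=t-2^{2^l}$ for $l\ge0$. The *blocks before $t$* are
$$I_l=(t_l,t_{l-1}]\cap[1,t]\qquad(l\ge0).$$
If $l\ge1$ and $I_l$ is non-empty, then the blocks of smaller index are not truncated, and
$$|I_l|<2^{2^l}\le|I_{l-1}|^4 .$$
So a bounded number of moves in $I_{l-1}$, or in $I_{l-2}$ when $l\ge2$, suffices to guess a position of $I_l$.

**Running two walks together.** Take two walks with disjoint bound variables and the same known starting position. We may assume that each begins by moving to that position. Cut each walk into segments consisting of one move and the counts and tests that follow it. Every interleaving of the two lists of segments is again a walk.

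A successful run of an interleaving projects to successful runs of both walks. Conversely, two successful runs can be merged in order of non-increasing position. Thus a disjunction over the interleavings runs both walks and keeps all their variables in scope. For walks of constant size, it has constant size.

### A.4 Proof of Lemma 6

Let $j^*$ be the position of rank $r$ in $[1,n]$.

**Finding a nearby sale.** Let $\rho_j$ be the rank of $j$ in $[1,j]$. A formula at position $j$ obtains $\rho_j$ by binding the current sale and making one count. Call $j$ *low* if $\rho_j<r-(n-j)$, *high* if $\rho_j>r$, and *open* otherwise. The rank of $j$ in $[1,n]$ lies in $[\rho_j,\rho_j+n-j]$. Hence low positions satisfy $j\prec j^*$, high positions satisfy $j\succ j^*$, and $j^*$ is open.

Let $t\ge j^*$ be the last open position, and put $w=n-t$. The walk obtains $t$ without leaving $n$. It first counts the open positions. It then counts the positions at which the running number of open positions is smaller than this total. There are $t-1$ of these. It also counts the number $\ell$ of low positions in $(t,n]$.

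The rank of $j^*$ in $[1,t]$ is $r-\ell$. Both $r-\ell$ and $\rho_t$ lie in $[r-w,r]$, so
$$D=|r-\ell-\rho_t|+1\le w+1 .$$

Using the interval $[t,n]$, the walk guesses two numbers in $[(w+1)^3]$ for later use. It then moves to $t$ and obtains $\rho_t$, and hence $D$.

If $r-\ell\ge\rho_t$, let $E=\{j\le t:j\succeq t\}$, ordered by $\prec$. Otherwise let $E=\{j\le t:j\preceq t\}$, ordered in reverse. In both cases $j^*$ has rank $D$ in $E$. The set $E$ and its order are given by computable conditions on the bound variables. For the rest of this proof, ranks and comparisons refer to this order, and the $I_l$ are the blocks before $t$.

**Naming sales.** Call $(l,e)$ *valid* if $E\cap[1,t_{l-1}]$ has an element of rank $e$ and this element lies in $I_l$. Denote that element by $\nu(l,e)$.

For $l\ge1$, the walk $\mathrm{Fetch}(l,e)$ does the following:

1. guess $i\in I_l$, using $I_{l-1}$;
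2. move to $t_{l-1}$ and test $\mathrm{Rank}(E,i,e)$;
3. move to $i$.

Started at any position at least $t_{l-2}$, it has a successful run exactly when $(l,e)$ is valid. Every such run ends at $\nu(l,e)$.

For $l\ge2$, the formula $\mathrm{Check}(l,e)$ is the translation of the following walk, started at $t$:

1. count the positions $j\in E\cap(t_{l-2},t]$ from which $\mathrm{Fetch}(l,e)$ can reach a sale that comes after sale $j$ in the order, and call the result $k$;
2. guess $i\in I_l$, using $I_{l-2}$;
3. move to $t_{l-2}$ and test $\mathrm{Rank}(E,i,D-k)$;
4. move to $t_{l-1}$ and test $\mathrm{Rank}(E,i,e)$.

In step 1, the counted formula binds sale $j$ before it runs Fetch. Step 4 forces $(l,e)$ to be valid and $i=\nu(l,e)$. The rank of this position in $E$ is $k$ plus its rank in $E\cap[1,t_{l-2}]$. Therefore $\mathrm{Check}(l,e)$ holds exactly when $(l,e)$ is valid and $\nu(l,e)=j^*$.

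Both Fetch and Check have constant size, since $l$ and $e$ are parameters. It remains to produce the name of $j^*$, whose block index may be too large to guess.

**Reading the distant blocks.** Put $l_0=D+6$. For $l\ge l_0$ and $e\in[D]$, let
$$J_{l,e}=\big(t-2^{lD+e+1},\ t-2^{lD+e}\big].$$
These intervals are pairwise disjoint, and $J_{l,e}$ has $2^{lD+e}$ elements. Since $l\ge7$, we have
$$lD+e+1\le(l+1)(l-6)+1\le2^{l-2},$$
so $J_{l,e}\subseteq(t_{l-2},t]$. In particular, the whole interval lies in the history when $(l,e)$ is valid.

At $t$, count the positions $j$ that lie in some $J_{l,e}$ and from which $\mathrm{Fetch}(l,e)$ has a successful run. The pair $(l,e)$ is computable from $j$, $t$ and $D$, so the counted formula has constant size. The result is
$$M=\sum\big\{2^{lD+e}:\ l\ge l_0,\ e\in[D],\ (l,e)\text{ valid}\big\}.$$
The binary digits of $M$ thus tell which of these pairs are valid.

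Suppose that $j^*\in I_{l^*}$ with $l^*\ge l_0$. For $l_0\le l\le l^*$, let $e_l\in[D]$ be the rank of $j^*$ in $E\cap[1,t_{l-1}]$. Then $(l,e_l)$ is valid exactly when $l=l^*$, and for $l<l^*$ we have
$$e_{l+1}=e_l-\big|\{e<e_l:(l,e)\text{ valid}\}\big| .$$
So $(l^*,e_{l^*})$ is a computable function of $M$, $D$ and $e_{l_0}$. To make this function total, stop the iteration when the digits of $M$ are exhausted.

**The walks.** Every walk begins with the instructions that lead to $t$. It then continues in one of the following ways.

- For a fixed $k\in\{0,1,2,3\}$, test $\mathrm{Rank}(E,t-k,D)$ and move to $t-k$.
- Take the two guessed numbers as $(l,e)$. Test $l\ge2$ and $\mathrm{Check}(l,e)$, and run $\mathrm{Fetch}(l,e)$.
- Obtain $M$, take the first guessed number as $e_{l_0}$, and compute $(l,e)$ as above. Test $l\ge2$ and $\mathrm{Check}(l,e)$, and run $\mathrm{Fetch}(l,e)$.

The tests ensure that every successful run ends at $j^*$. If $j^*\in I_0\cup I_1$, a walk of the first kind succeeds. Otherwise $j^*\ne t$, so $D\ge2$ and $l_0\le D^3\le(w+1)^3$. The required guesses are then in range. The second kind succeeds if the block index of $j^*$ is less than $l_0$, and the third kind succeeds otherwise. ∎

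### A.5 Proof of Theorem 5

We construct a formula that detects a violation of $C$, and then negate it. Initial counts give the length $n$ and the type $(p,q)$. Put $L=\lceil\log\log c\rceil\ge1$. Let $P_0,\dots,P_L$ be the blocks $I_0,\dots,I_L$ before $n$, and let $P_{L+1}$ be the remaining prefix. Some of these parts may be empty.

**Certificates.** A *certificate* consists of numbers $u_l,u'_l\ge0$ for $0\le l\le L+1$ that satisfy three conditions.

1. If $u_l>0$, then $P_l$ has a $u_l$-th negative sale in the order $\prec$, called its *negative marker*. If $u'_l>0$, then $P_l$ has a $u'_l$-th positive sale, called its *positive marker*.
2. Every negative marker has a greater amount than every positive marker.
3. For some $i\le c(p,q)$, we have $\sum_lu_l=a_i$ and $\sum_lu'_l=q-b_i+1$.

Recall that $\prec$ lists negative sales by decreasing amount and positive sales by increasing amount. A certificate therefore yields $a_i$ negative sales that all exceed some $q-b_i+1$ positive sales, so $x_{a_i}>y_{b_i}$.

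Conversely, suppose that $x_{a_i}>y_{b_i}$. Take the first $a_i$ negative sales and the first $q-b_i+1$ positive sales in the order $\prec$. Counting how many of each lie in each part gives a certificate. So a certificate exists exactly when the history violates $C$.

**The recent blocks.** For $l\le L$, a *choice* for $P_l$ consists of $u_l,u'_l\in[0,|P_l|]$ and two positions $j_l,j'_l\in P_l$, proposed as markers. There are boundedly many choices for $P_0$, measured relative to $n$, and we take a disjunction over them. Put $K=2^{16}$. For $l=0,\dots,L$, the walk performs the following stage.

1. Move to the last position of $P_l$.
2. Use Rank to test that $j_l$ is the $u_l$-th negative sale of $P_l$ if $u_l>0$, and that $j'_l$ is its $u'_l$-th positive sale if $u'_l>0$.
3. Make $K+2$ moves within $P_l$. Test that their positions include $j_l$ and $j'_l$, counted with multiplicity. Delete these two occurrences, and decode the other $K$ positions as a guess.

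Step 3 binds the amounts of both markers. Any multiset of $K$ positions in $P_l$ can be merged with $j_l$ and $j'_l$, so the guess still ranges over $|P_l|^{16}$ items.

For $l<L$, this suffices to guess the choice for a non-empty $P_{l+1}$. If $P_{L+1}$ is non-empty, then $c\le2^{2^L}\le|P_L|^2$, and stage $L$ guesses an index $i\le c(p,q)$.

**The remaining prefix.** If $P_{L+1}$ is non-empty, put
$$u_{L+1}=a_i-\sum_{l\le L}u_l,\qquad u'_{L+1}=q-b_i+1-\sum_{l\le L}u'_l .$$
Move to the end of $P_{L+1}$ and count its numbers $p'$ and $q'$ of negative and positive sales. Test that $0\le u_{L+1}\le p'$ and $0\le u'_{L+1}\le q'$.

The two markers have ranks $u_{L+1}$ and $p'+u'_{L+1}$ in this prefix. Bind both by running two walks from Lemma 6 together, using rank 1 as a dummy for a marker that is not required. This takes a disjunction over boundedly many pairs of walks and their interleavings.

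For every empty part $P_l$, including $P_{L+1}$, set $u_l=u'_l=0$ and disable the tests of its stage. Emptiness is a computable condition on $n$, and a move can always stay in place, so this adds only a constant factor to the size.

**The final test.** The walk ends by testing conditions 2 and 3 of a certificate. Together they form one computable relation on the bound variables. The earlier tests enforce condition 1, and every certificate can be guessed. Thus the formula holds exactly when $C$ is violated.

The formula is a disjunction of boundedly many walks, each with $L+2$ stages of constant size. Its negation has size $O(L)=O(\log\log c)$ and agrees with $C$ as required. ∎
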